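\documentclass[a4paper,11pt]{article}
\usepackage[top=30mm,left=29mm,right=29mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\defeq}{\doteq}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Polynomial Sample Bounds for Convex Regression\\
       with Log-Concave Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the sample complexity of convex regression on a polyhedron is
polynomial in its number of facets $m$, whatever the dimension. For every
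log-concave design, sieved least squares over max-affine functions estimates
any convex function with a known upper bound to accuracy $\epsilon$ from
$m^{O(1/\epsilon^2)}$ observations. The design is unknown, the domain and the
magnitude of the function may be unbounded, no Lipschitz condition is imposed,
and the response needs only two moments. In the worst case every estimator
needs $m^{\Omega(1/\epsilon)}$ observations, so uniformly consistent estimation
from $n$ observations is possible exactly when $\ln m=o(\ln n)$. The main step
is an approximation theorem for convex functions, which we derive from the
thin-shell inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper proves excess risk bounds for convex regression which are already
informative when the sample size $n$ is polynomial in the dimension $d$. The
classical theory fixes $d$ and gives rates such as $n^{-4/(d+4)}$
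\citep{Lim2014,BGS2015,HanWellner2016}, which start to decay only when $n$ is
exponential in $d$. Our bound (Theorem~\ref{thm:risk}) holds for every
log-concave design on every polyhedron, and depends on the domain only through
its number of facets. Thus the curse of dimensionality disappears on cubes,
simplices, orthants and all other polyhedra with polynomially many facets,
without any independence between the covariates.

The estimator is a sieved empirical risk minimizer (ERM), which fits a maximum
of a limited number of affine functions. \citet{BSG2016} close their study of
ERM in unbounded settings by asking whether this sieve has a benefit over
standard convex least squares besides its better rate. They have fixed $d$ and
unbounded domains in mind. We find a benefit when $d$ grows: the sieved estimator
needs polynomially many observations, also on unbounded domains, while a standard
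least squares fit can fail until the sample size is exponential
(Proposition~\ref{thm:standard}).

The risk bound follows from an approximation theorem (Theorem~\ref{thm:approx}).
It says that, under any log-concave measure on a polyhedron with $m$ facets,
every nonpositive convex function is within relative $L_2$ error $\epsilon$ of a
maximum of $m^{O(1/\epsilon^2)}$ affine functions.

Below we define the problem, review earlier methods and outline our argument.
Section~\ref{sec:upper} states the upper bounds, Section~\ref{sec:lower} gives
the lower bounds, and Section~\ref{sec:proof} proves the upper bounds.

\subsection{Sieved convex regression}
\label{sec:setting}

The \emph{domain} is a nonempty, possibly unbounded polyhedron
\[
  P\defeq\{x\in\R^d : s_i(x)\ge0,\ i=1,\dots,m\},\qquad m\ge2,
\]
where the \emph{slacks} $s_1,\dots,s_m$ are affine functions. The
\emph{reference class} is the cone
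\[
  \F\defeq\{f:P\to(-\infty,0] \mid f\text{ is convex}\}.
\]
After a shift, this covers convex functions with any known upper bound. After a
change of sign, it covers nonnegative concave functions, such as production
functions on the orthant.

A distribution is \emph{log-concave} if it has a log-concave density on the
affine hull of its support. Let $\M^{P,\sigma}$ be the set of laws of pairs
$(X,Y)\in P\times\R$ for which the \emph{design} $\mu$, the law of $X$, is
log-concave and $\E[Y^2]\le\sigma^2$. We write $\norm{\cdot}_p$ for the
$L_p(\mu)$ norm, $\norm{\cdot}\defeq\norm{\cdot}_2$, and $|\cdot|$ for the
Euclidean norm. Let $\eta(x)\defeq\E[Y\mid X=x]$, and measure misspecification
by $\Delta\defeq\inf_{f\in\F}\norm{f-\eta}$. With the risk
$R(f)\defeq\E[(Y-f(X))^2]$, the \emph{excess risk} is
\[
  L(f,\F)\defeq R(f)-\inf_{g\in\F}R(g)=\norm{f-\eta}^2-\Delta^2 .
\]

The \emph{sieve} with $K$ hyperplanes and floor $-B$ is
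\[
  \F_{K,B}\defeq\big\{\max\{-B,\ell_1,\dots,\ell_K\} :
       \ell_j\text{ is affine and }\ell_j\le0\text{ on }P\big\}\subseteq\F .
\]
Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, let
$R_n(f)\defeq\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2$. An \emph{$\alpha$-ERM} over a
class is a measurably selected member whose empirical risk $R_n$ is within
$\alpha\ge0$ of the infimum over the class.

The letter $C$ denotes a positive universal constant whose value may change
from line to line.

\subsection{Limitations of earlier methods}
\label{sec:review}

A useful test case is the class of convex functions $f:[0,1]^d\to[-1,0]$, with
$X$ uniform on an unknown convex subset of the cube and $n$ polynomial in $d$.
We know of no earlier result which gives a small risk for this problem.

The standard analysis uses metric entropy. For bounded convex functions on a
polytope, the $L_2$ entropy under the uniform distribution has order
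$\epsilon^{-d/2}$, with a constant depending on the polytope
\citep{GuntuboyinaSen2013,GaoWellner2017}. This leads to the minimax rate
$n^{-4/(d+4)}$ \citep{HanWellner2016}, which is attained up to logarithms by the
estimator of \citet{KurPutterman2022} and missed by least squares for $d\ge5$
\citep{KGGS2024}. For general log-concave designs, \citet{KDR2019} bound the risk
of least squares by $n^{-2/(d+1)}$, up to logarithms and a factor depending on
$d$. All these powers of $n$ tend to one if $\ln n=o(d)$. For deterministically
chosen design points the obstacle is real: \citet{HNW2011} prove that
exponentially many function values are needed on the cube, and they ask whether
random points behave differently.

Bounds that are polynomial in $d$ are available for some product measures.
\citet{FeldmanVondrak2015} treat maxima of nonnegative linear functions on the
Boolean cube, and \citet{FMMN2025} treat Lipschitz convex functions under the
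Gaussian measure. Both use a Fourier or Hermite expansion, which a general
log-concave design does not provide.

The work closest to our approximation theorem is that of \citet{DNOS2024} and
\citet{Nadimpalli2026}. They approximate a supremum of linear functions of a
Gaussian vector by a maximum of affine functions whose number depends only on
$\epsilon$. The error is $\epsilon$ times the width of the set of slopes, that
is, its expected supremum against the centered design. Even an extension to
log-concave measures would not cover our test case, because a bound on a convex
function does not give a dimension-free bound on this width. For example,
$x\mapsto-\min\{1,dx_1,\dots,dx_d\}$ has variance of order one under the uniform
distribution on the cube, while its slopes have width of order $d$. In fact,
Theorem~\ref{thm:lower} shows that a dependence on $m$ cannot be avoided here.

\subsection{Highlights of the argument}
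\label{sec:highlights}

By Farkas' lemma, every supporting hyperplane of $f\in\F$ has the form
$-c-\sum_i\lambda_is_i$, with an \emph{offset} $c\ge0$ and \emph{weights}
$\lambda_i\ge0$. There are only $m^{O(k)}$ essentially different weight vectors
with $k$ nonzero entries, so we aim to make all hyperplanes sparse. Doing this
for each hyperplane separately, by sampling $k$ slacks, does not work. A sampled
hyperplane may overshoot $f$ elsewhere, and the maximum collects all the upward
errors.

We therefore deform all hyperplanes together, in small steps. Replace the maximum
by a soft maximum $F$. Each hyperplane $\ell$ then has a ``cell'' measure
proportional to $e^{\beta(\ell-F)}\mu$, which is log-concave because $F$ is
convex. If $\ell$ has more than $k$ significant weights, we split it into nearby
hyperplanes along $r\ge k-1$ directions that are centered and orthonormal on its
cell. To leading order, this raises the soft maximum by a multiple of the squared
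norm of an isotropic log-concave vector in $\R^r$. By the thin-shell inequality,
that squared norm is constant up to a relative error $O(1/\sqrt r)$. We cancel
the constant by increasing the offsets.

So we can increase the offsets of \emph{all} dense hyperplanes by $h$, while
changing $F$ by only $O(h/\sqrt k)$ in $L_2$. After enough steps, every
hyperplane is either sparse or too low to matter. We never need to follow how the
cells or their masses evolve, because the offsets record the progress.

Moving inside a face of a polytope until coordinates vanish is an idea from
discrepancy theory \citep{LovettMeka2015}, and splitting a log-concave measure by
small whitened tilts is the basic step of stochastic localization
\citep{Eldan2013}. Controlling an interpolation by variance bounds for
log-concave measures is inspired by the Gaussian argument of
\citet{Nadimpalli2026}. What we add is the trade between offsets and thin-shell
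fluctuations, which requires neither curvature of the design nor a bound on the
slopes.

\section{Upper bounds}
\label{sec:upper}

Our excess risk bound is the following.

\begin{theorem}
\label{thm:risk}
Let $n\ge m^4$, $K\defeq\lceil n^{1/4}\rceil$ and $B\defeq\sigma\ln n$. For every
distribution in $\M^{P,\sigma}$, any $\alpha$-ERM $f_n$ over $\F_{K,B}$ satisfies
\[
  \E\big[L(f_n,\F)\big]
  \le C\bigg(\sigma^2\,\frac{\ln m}{\ln n}
       +\sigma\Delta\sqrt{\frac{\ln m}{\ln n}}\bigg)+\alpha .
\]
\end{theorem}

If $\eta\in\F$, then $\Delta=0$ and the left side equals $\E\norm{f_n-\eta}^2$.
So for small $\alpha$, the $L_2$ error is at most $\epsilon\sigma$ once
$n\ge m^{C/\epsilon^2}$. In general $\Delta\le\sigma$, because $0\in\F$, and the
same sample size gives excess risk $\epsilon\sigma^2$ against the whole cone
$\F$. The estimator uses $P$ and $\sigma$, but nothing about the design.

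The theorem rests on the following approximation result.

\begin{theorem}
\label{thm:approx}
Let $\mu$ be a log-concave distribution on $P$ and let $k\ge1$ be an integer.
There is a set $\A$ of at most $m^{18k}$ affine functions, with $0\in\A$, such
that
\begin{enumerate}
\item[(a)] each $a\in\A$ has the form $-\sum_i\lambda_is_i$, where $\lambda\ge0$
      has at most $k$ nonzero entries;
\item[(b)] for every $f\in\F$ there are offsets $c_a\ge0$ with
\[
  \Big\lVert f-\max_{a\in\A}\,(a-c_a)\Big\rVert\le\frac{C\norm{f}_1}{\sqrt k}\,.
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. Since $\A$ does not depend
on $f$, we also obtain an entropy bound.

\begin{corollary}
\label{thm:entropy}
For every log-concave $\mu$ on $P$ and every $\epsilon\in(0,1)$, the
$\epsilon$-covering number $N_\epsilon$ of $\{f\in\F:f\ge-1\}$ in $L_2(\mu)$
satisfies $\ln N_\epsilon\le m^{C/\epsilon^2}$.
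\end{corollary}

\begin{proof}
Take $k=O(1/\epsilon^2)$ so that the error in Theorem~\ref{thm:approx} is at most
$\epsilon/2$. Replacing each $c_a$ by $\min\{c_a,1\}$ truncates the approximant
at $-1$, which does not increase the error. Rounding the offsets down to
multiples of $\epsilon/2$ adds at most $\epsilon/2$ and leaves at most
$(3/\epsilon)^{|\A|}$ functions.
\end{proof}

Some condition on the design is necessary. Every function
$\{0,1\}^d\to[-1,0]$ extends to a convex function $[0,1]^d\to[-1,0]$, so the
uniform design on the vertices of the cube requires order $2^d$ observations.

\section{Lower bounds}
\label{sec:lower}

\subsection{The number of facets}

The next result shows that $\ln m/\ln n$ is the right parameter in
Theorem~\ref{thm:risk}. It applies even when $m$ is exponential in $d$, so $m$
cannot be replaced by $d$.

\begin{theorem}
\label{thm:lower}
There are universal constants $c_0,m_0>0$ with the following property. Let
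$\max\{m_0,4d\}\le m\le n$ and $\ln n\le\min\{d/30,\sqrt m\}$. Then there are a
polytope $P\subset\R^d$, given by at most $m$ inequalities, and a log-concave
design on $P$ such that every estimator $f_n$ satisfies
\[
  \sup_{f\in\F,\ f\ge-1}\E\norm{f_n-f}^2\ge c_0\Big(\frac{\ln m}{\ln n}\Big)^2,
\]
even if the design is known and $Y_i=f(X_i)$.
\end{theorem}

\begin{proof}
Let $D\defeq\lfloor\frac14\log_2m\rfloor$. Lemma~\ref{thm:block} in the appendix
gives an integer $b$ with $e^{D/10}\le b\le\sqrt m$, affine functions
$q_1,\dots,q_b$ on $\R^D$, and a log-concave vector $Z$ in the unit ball such
that
\[
  q_i(Z)\ge0,\qquad \E\,e^{-q_i(Z)}\le2/b,\qquad \E\min_iq_i(Z)\le C_1 .
\]
Put $C_2\defeq2e^{2C_1}$ and $r\defeq\lceil40\ln(2n)/\ln m\rceil\le81\ln n/\ln m$.
If $m_0$ is large enough, then $C_2/b\le m^{-1/40}$, $rD\le30\ln n\le d$ and
$rb\le m/2$.

Split the first $rD$ coordinates into blocks $x^1,\dots,x^r\in\R^D$, and let
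\[
  P\defeq\{x\in[-1,1]^d : q_i(x^l)\ge0\text{ for all }i\le b,\ l\le r\}.
\]
This uses $2d+rb\le m$ inequalities. The blocks of $X$ are independent copies of
$Z$, and its other coordinates are independent and uniform on $[-1,1]$. For
$v\in\{1,\dots,b\}^r$, define the convex function
\[
  \phi_v(x)\defeq\max\Big\{0,\,1-\frac1{2C_1r}\sum_{l=1}^rq_{v_l}(x^l)\Big\},
\]
which maps $P$ to $[0,1]$. Then $\E\max_v\phi_v(X)\ge1/2$, and Markov's
inequality gives
\begin{equation}
\label{eq:cap}
  \Prob\{\phi_v(X)>0\}\le e^{2C_1r}(2/b)^r=(C_2/b)^r\le\frac1{2n}\,.
\end{equation}

For a set $I$ of indices, write $\phi_I\defeq\max_{v\in I}\phi_v$, with
$\phi_\emptyset\defeq0$. Let $I_0$ contain all $b^r$ indices, and obtain
$I_{j+1}$ by keeping each element of $I_j$ independently with probability $1/2$.
For $J\defeq\lceil r\log_2C_2\rceil+2$, \eqref{eq:cap} gives
$\E\,\phi_{I_J}(X)\le2^{-J}C_2^r\le1/4$. Hence one of the $J$ halvings lowers the
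mean by at least $1/(4J)$. So there is a fixed set $I$ whose random half $I'$
satisfies
\begin{equation}
\label{eq:half}
  \E[\phi_I(X)-\phi_{I'}(X)]\ge\frac1{4J}\,.
\end{equation}

Let the regression function be $f\defeq\phi_{I'}-1$. For an independent test
point $X$, let $v(X)$ be the first index in $I$ which maximizes $\phi_v(X)$, and
put $G\defeq\phi_I(X)-\phi_{I'\setminus\{v(X)\}}(X)$. The difference in
\eqref{eq:half} equals $G\,\ind\{v(X)\notin I'\}$, so $\E G\ge1/(2J)$. By
\eqref{eq:cap}, conditionally on $X$ and $I'$, the function $\phi_{v(X)}$
vanishes at all sample points with probability at least $1/2$. On this event,
condition on $X$, on the sample points and on $I'\setminus\{v(X)\}$. The data are
then determined, whereas $f(X)$ takes two equally likely values at distance $G$.
Therefore
\[
  \E\norm{f_n-f}^2\ge\frac12\cdot\frac{\E[G^2]}4\ge\frac1{32J^2}\,,
\]
and the claim follows from $J\le C\ln m/\ln n$.
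\end{proof}

Let $\mathcal R(n,m)$ be the minimax excess risk over the distributions in
$\M^{P,1}$ with $\eta\in\F$, maximized over all dimensions and all polyhedra
given by at most $m$ inequalities.

\begin{corollary}
\label{thm:threshold}
For any sequence $m_n\ge2$, we have $\mathcal R(n,m_n)\to0$ if and only if
$\ln m_n=o(\ln n)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:risk}. If $m_n\ge n^\gamma$ for some
$\gamma\in(0,1)$ and infinitely many $n$, apply Theorem~\ref{thm:lower} with
$m=\lceil n^\gamma\rceil$ and $d=\lceil30\ln n\rceil$.
\end{proof}

\subsection{Least squares without the sieve}

The standard estimator minimizes $R_n$ over all of $\F$ and returns a minimizer
with one hyperplane per observation. Such a minimizer need not generalize from
$e^{o(d)}$ observations. The example below is in the spirit of the fooling
functions of \citet{HNW2011}.

\begin{proposition}
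\label{thm:standard}
Let $X$ be uniform on $P=[-1,1]^d$ and let $Y=-3/4$. With probability at least
$1-n^2e^{-d/128}$, there is $f_n\in\F_{n,1}$ with $R_n(f_n)=0$ and
$L(f_n,\F)\ge(1-ne^{-d/128})/64$.
\end{proposition}

\begin{proof}
Let $v_i$ be the vector of signs of $X_i$. By Hoeffding's inequality,
$\Prob\{v_i^\top X_i<d/4\}\le e^{-d/8}$, and
$\Prob\{v^\top X>d/8\}\le e^{-d/128}$ for every fixed sign vector $v$. So with
the stated probability, $v_i^\top X_i\ge d/4$ for all $i$, and
$v_i^\top X_j\le d/8$ for all $i\ne j$. On this event, define
$\ell_i(x)\defeq-1+v_i^\top x/(4v_i^\top X_i)$. We have $\ell_i\le0$ on $P$,
$\ell_i(X_i)=-3/4$, and $\ell_i(x)\le-7/8$ whenever $v_i^\top x\le d/8$. Thus
$f_n\defeq\max\{-1,\ell_1,\dots,\ell_n\}$ interpolates the data, but is at most
$-7/8$ outside a set of measure $ne^{-d/128}$.
\end{proof}

Other minimizers may do better. The contrast is with Theorem~\ref{thm:risk},
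which covers every minimizer over the sieve.

\section{Proof of the upper bounds}
\label{sec:proof}

We first deduce the risk bound from the approximation theorem. The sieve is so
small that a crude uniform deviation bound is enough.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Since $0\in\F$, the infimum defining $\Delta$ can be restricted to functions with
$\norm{f-\eta}\le\norm{\eta}\le\sigma$. Fix such an $f$, so that
$\norm{f}\le2\sigma$. Let $k\defeq\lfloor\ln K/(18\ln m)\rfloor$. Let $\hat f$ be
the approximant from Theorem~\ref{thm:approx} if $k\ge1$, and let
$\hat f\defeq0$ otherwise. In both cases
$\norm{\hat f-f}\le C\sigma\sqrt{\ln m/\ln n}$. The function
$g\defeq\max\{\hat f,-B\}$ lies in $\F_{K,B}$. As $|\max\{f,-B\}-f|\le f^2/B$,
Lemma~\ref{thm:tails}(b) gives
\[
  \norm{g-f}\le\norm{\hat f-f}+\norm{f}_4^2/B
  \le C\sigma\sqrt{\ln m/\ln n}\defeq\epsilon .
\]
Taking the infimum over $f$, we obtain
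\begin{equation}
\label{eq:bias}
  \inf_{g\in\F_{K,B}}L(g,\F)\le(\Delta+\epsilon)^2-\Delta^2
  =\epsilon^2+2\epsilon\Delta .
\end{equation}

For every $g\in\F_{K,B}$, we have the identity
\[
  (Y-g(X))^2-Y^2=2\int_0^B(u+Y)\,\ind\{g(X)<-u\}\,du .
\]
For $u<B$, the set $\{g<-u\}$ is an intersection of $K$ sets $\{\ell_j+u<0\}$. By
Lemma~\ref{thm:farkas}, the functions $\ell_j+u$ lie in the span of
$1,s_1,\dots,s_m$. By Sauer's lemma, these intersections therefore induce at most
$(n+1)^{K(m+1)}$ subsets of the sample. Apply symmetrization and the maximal
inequality for finitely many Rademacher sums \citep{BLM2013} for each $u$, and
use $\E[(u+Y)^2]\le(B+\sigma)^2$. This gives
\begin{align*}
  \E\sup_{g\in\F_{K,B}}\big|R_n(g)-R_n(0)-R(g)+R(0)\big|
  &\le CB(B+\sigma)\sqrt{\frac{Km\ln n}{n}}\\
  &\le\frac{C\sigma^2\ln^{5/2}n}{n^{1/4}}\le\frac{C\sigma^2}{\ln n}\,.
\end{align*}
The risk of an $\alpha$-ERM exceeds the infimum of $R$ over $\F_{K,B}$ by at most
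$\alpha$ plus twice this supremum. Together with \eqref{eq:bias}, this proves the
claim.
\end{proof}

The rest of the section proves Theorem~\ref{thm:approx}. Its one deep ingredient
is the thin-shell inequality.

\begin{theorem}[{\citealp[Theorem~1.1]{KlartagLehec2025}}]
\label{thm:shell}
There is a universal constant $C_0\ge1$ such that every log-concave random vector
$Z\in\R^r$ with mean zero and identity covariance satisfies
$\E\big[(|Z|^2-r)^2\big]\le C_0r$.
\end{theorem}

\subsection{Normalization and the set of sparse hyperplanes}
\label{sec:normalize}

If $k=1$, we take $\A=\{0\}$ and use Lemma~\ref{thm:tails}(b). So let $k\ge2$.

We work inside the affine hull of the support of $\mu$, where $\mu$ has a
density, and discard the slacks which are constant there. If none remains, every
$f\in\F$ is constant on this affine space and $\A=\{0\}$ suffices. Otherwise,
each of the at most $m$ remaining slacks has a continuous distribution on
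$[0,\infty)$, and we rescale it to have median one. Lemma~\ref{thm:tails}(a) then
gives $\mu\{s_i\ge t\}\ge2^{-t}$ for $t\le1$ and $\mu\{s_i\ge t\}\le2^{-t}$ for
$t\ge1$. Hence
\begin{equation}
\label{eq:slack}
  \mu\{s_i<t\}\le t\quad\text{for }t\in[0,1],\qquad\text{and}\qquad\norm{s_i}\le C .
\end{equation}

Set
\[
  T\defeq\sqrt k,\qquad \Lambda\defeq2mk^3,\qquad \delta\defeq\frac1{mk},\qquad
  \kappa\defeq\sqrt{\frac{C_0}{k-1}}\,.
\]
Let $\A$ consist of the functions $-\sum_i\lambda_is_i$ whose weights are
multiples of $\delta$ in $[0,\Lambda]$, at most $k$ of them nonzero. Then
\[
  |\A|\le(1+m\Lambda/\delta)^{\min\{k,m\}}=(1+2m^3k^4)^{\min\{k,m\}} .
\]
This is at most $m^{9k}$ if $k\le m$. If $k>m$, it is at most $k^{9m}\le m^{18k}$,
because $(\ln k)/k\le2(\ln m)/m$.

By \eqref{eq:slack}, for a large enough radius $\rho$ the compact convex set
\[
  \Omega\defeq\big\{x : |x|\le\rho,\ s_i(x)\ge1/(2mk^2)\text{ for all }i\big\}
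\]
has $\mu(\Omega)\ge1-k^{-2}$. It lies in the interior of $P$. Let $\bar\mu$ be
$\mu$ conditioned on $\Omega$, and let $\norm{\cdot}_\Omega$ be the
$L_2(\bar\mu)$ norm. The measure $\bar\mu$ has a log-concave density, and
$\bar\mu\le2\mu$.

\subsection{Splitting the dense hyperplanes}
\label{sec:split}

A \emph{plane} is a pair $\ell=(c,\lambda)$ with $c\ge0$, $\lambda\ge0$ and
$\sum_i\lambda_i\le\Lambda$, such that the functions $\{s_i:\lambda_i>0\}$ are
linearly independent. We write $\ell(x)\defeq-c-\sum_i\lambda_is_i(x)$, so that
$\ell\le-c$ on $P$. A plane is \emph{dense} if more than $k$ of its weights are at
least $\delta$.

A \emph{mixture} is a finitely supported probability distribution $\pi$ on
planes. For $\beta>0$, define
\[
  F_\pi\defeq\frac1\beta\ln\sum_\ell\pi(\ell)\,e^{\beta\ell},\qquad
  p_\ell\defeq\pi(\ell)\,e^{\beta(\ell-F_\pi)},\qquad
  w(\pi)\defeq\sum_{\ell\text{ dense}}\int p_\ell\,d\bar\mu .
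\]
The function $F_\pi$ is convex, and $\sum_\ell p_\ell=1$. In particular,
$w(\pi)\le1$.

\begin{lemma}
\label{thm:split}
Fix $\beta>0$. There are $h_0,\Gamma>0$, depending only on $\beta$ and on the
objects fixed in Section~\ref{sec:normalize}, with the following property. For
every mixture $\pi$ and every $h\in(0,h_0]$, there is a mixture $\pi'$ such that
\begin{enumerate}
\item[(a)] the offset of each dense plane of $\pi'$ equals $h$ plus the offset of
      some dense plane of $\pi$;
\item[(b)] $\norm{F_{\pi'}-F_\pi}_\Omega\le\kappa h\sqrt{w(\pi)}+\Gamma h^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=(c,\lambda)$ be a dense plane of $\pi$, and let $\nu_\ell$ be the
probability measure proportional to $p_\ell\bar\mu$. It is log-concave, since
$\ell-F_\pi$ is concave. With $J\defeq\{i:\lambda_i\ge\delta\}$, consider the
space of affine functions
\[
  U\defeq\Big\{u=\sum_{i\in J}z_is_i \ :\ \sum_{i\in J}z_i=0,\
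         \int u\,d\nu_\ell=0\Big\}.
\]
By linear independence, its dimension $r$ is at least $|J|-2\ge k-1$. Choose a
basis $u_1,\dots,u_r$ of $U$ which is orthonormal in $L_2(\nu_\ell)$, and put
$Q_\ell\defeq\frac1r\sum_ju_j^2$. Under $\nu_\ell$, the vector $(u_1,\dots,u_r)$
is an affine image of a log-concave vector, with mean zero and identity
covariance. So Theorem~\ref{thm:shell} gives
\begin{equation}
\label{eq:shell}
  \int(Q_\ell-1)^2\,d\nu_\ell\le C_0/r\le\kappa^2 .
\end{equation}

We next bound the functions $u_j$ uniformly in $\pi$ and $\ell$. All planes, and
hence also $F_\pi$, are Lipschitz with constant $\Lambda\max_i|\nabla s_i|$.
Since $\Omega$ is bounded, the density $d\nu_\ell/d\bar\mu$ is bounded below by a
positive constant independent of $\pi$ and $\ell$. Thus the norms
$\norm{u_j}_\Omega$ are uniformly bounded. For each of the finitely many possible
sets $J$, the map $z\mapsto\norm{\sum_{i\in J}z_is_i}_\Omega$ is a norm on
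$\R^J$. Therefore some $\Gamma_0$, independent of $\pi$ and $\ell$, bounds both
$\sup_\Omega|u_j|$ and the absolute values of the coefficients $z_i$ of $u_j$.

Put $\theta\defeq\sqrt{2h/\beta}$, and take $h_0$ so small that
$\theta\Gamma_0\le\delta$. Obtain $\pi'$ by replacing each dense plane $\ell$ with
the $2r$ planes
\[
  \ell\pm\theta u_j-h,\qquad j=1,\dots,r,
\]
each of mass $\pi(\ell)/(2r)$, and by keeping the other planes. These are indeed
planes. Their weights are nonnegative, have the same sum as $\lambda$, and vanish
wherever $\lambda$ does. Their offset is $c+h$, which proves (a).

In the expansions below, the $O(h^2)$ terms are uniform over $\pi$, $\ell$ and
$x\in\Omega$. Since $\beta^2\theta^2/2=\beta h$,
\[
  \frac1{2r}\sum_{j=1}^r\sum_{\pm}e^{\beta(\ell\pm\theta u_j-h)}
  =e^{\beta\ell}\,e^{-\beta h}\,\frac1r\sum_{j=1}^r\cosh(\beta\theta u_j)
  =e^{\beta\ell}\big(1+\beta h(Q_\ell-1)+O(h^2)\big).
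\]
Sum over all planes of $\pi$, divide by $e^{\beta F_\pi}$ and take logarithms.
For small enough $h_0$, this gives
\[
  F_{\pi'}-F_\pi=h\sum_{\ell\text{ dense}}p_\ell\,(Q_\ell-1)+O(h^2).
\]
Finally, $\sum_\ell p_\ell=1$, Jensen's inequality and \eqref{eq:shell} give
\[
  \int\Big(\sum_{\ell\text{ dense}}p_\ell\,(Q_\ell-1)\Big)^2d\bar\mu
  \le\sum_{\ell\text{ dense}}\Big(\int p_\ell\,d\bar\mu\Big)
     \int(Q_\ell-1)^2\,d\nu_\ell
  \le\kappa^2w(\pi),
\]
which proves (b).
\end{proof}

The constants $h_0$ and $\Gamma$ affect only the number of steps used below. They
enter neither the size of $\A$ nor the final error.

\subsection{Approximation by max-affine functions}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The set $\A$ was constructed in Section~\ref{sec:normalize}, so it remains to
prove (b). The case $\norm{f}_4=0$ is trivial. By homogeneity and
Lemma~\ref{thm:tails}(b), it is enough to obtain the error $C/\sqrt k$ when
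$\norm{f}_4=1$. Put $\bar f\defeq\max\{f,-T\}$, and note that
$\norm{\bar f-f}\le\norm{f}_4^2/T=1/\sqrt k$.

\emph{Step 1: the initial mixture.}
At each $x\in\Omega$, the convex function $\bar f$ has a supporting affine
function $\ell_x$, and $\ell_x\le\bar f\le0$ on $P$. By Lemma~\ref{thm:farkas},
$\ell_x=-c-\sum_i\lambda_is_i$ with $c,\lambda\ge0$ and linearly independent
slacks. Evaluating at $x$, where $\ell_x(x)\ge-T$ and $s_i(x)\ge1/(2mk^2)$, shows
that $\sum_i\lambda_i\le2mk^2T\le\Lambda$. So $\ell_x$ is a plane.

By compactness, the maximum of finitely many $\ell_x$ is uniformly within
$\kappa/2$ of $\bar f$ on $\Omega$. Let $\pi_0$ be uniform on these planes, and
fix $\beta$ so large that
\begin{equation}
\label{eq:beta}
  \sup_\Omega|F_{\pi_0}-\bar f|\le\kappa,\qquad e^{-\beta/2}\le\kappa^2,\qquad
  \frac{\ln(|\A|+1)}\beta\le\kappa .
\end{equation}

\emph{Step 2: repeated splitting.}
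Choose an integer $N$ such that $h\defeq T/N$ satisfies $h\le\min\{1,h_0\}$ and
$\Gamma hT\le\kappa$. Apply Lemma~\ref{thm:split} repeatedly to obtain
$\pi_1,\dots,\pi_N$. Write
\[
  F_j\defeq F_{\pi_j},\qquad\tau_j\defeq jh,\qquad
  e_j\defeq\norm{F_j-\bar f}_\Omega .
\]
By Lemma~\ref{thm:split}(a), every dense plane of $\pi_j$ has offset at least
$\tau_j$. By Lemma~\ref{thm:split}(b), $w\le1$ and $\Gamma h\le\kappa$, we have the
preliminary bound
\begin{equation}
\label{eq:crude}
  e_j\le\kappa+2\kappa\tau_j .
\end{equation}

To improve it, we show that the dense planes lose their mass. Suppose that
$\tau_j\ge1$. The dense planes of $\pi_j$ are at most $-\tau_j$ on $\Omega$.
Hence, wherever $F_j\ge-\tau_j/2$,
\[
  \sum_{\ell\text{ dense}}p_\ell\le e^{-\beta(\tau_j+F_j)}\le e^{-\beta/2}
  \le\kappa^2 .
\]
On the other hand, $\int\bar f^4\,d\bar\mu\le2$, and $e_j\le3\kappa\tau_j$ by
\eqref{eq:crude}. So Markov's inequality gives
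\[
  \bar\mu\{F_j<-\tau_j/2\}
  \le\bar\mu\{\bar f<-\tau_j/4\}+\bar\mu\{|F_j-\bar f|>\tau_j/4\}
  \le512\,\tau_j^{-4}+144\kappa^2 .
\]
It follows that $\sqrt{w(\pi_j)}\le\min\{1,23\tau_j^{-2}\}+13\kappa$, and this is
trivially true for $\tau_j<1$ as well. Moreover,
\[
  h\sum_{j<N}\min\{1,23\tau_j^{-2}\}
  \le h+\int_0^\infty\min\{1,23\tau^{-2}\}\,d\tau\le11 .
\]
Summing Lemma~\ref{thm:split}(b) again, and using $\kappa T\le\sqrt{2C_0}$, we get
\begin{equation}
\label{eq:fine}
  e_N\le\kappa+\kappa(11+13\kappa T)+\Gamma hT\le C\kappa .
\end{equation}

\emph{Step 3: rounding.}
In every plane of $\pi_N$ which is not dense, round the weights down to multiples
of $\delta$. At most $k$ weights survive, so the result has the form $a-c$ with
$a\in\A$ and $c\ge0$. The resulting soft maximum $\tilde F$ satisfies
$|\tilde F-F_N|\le\delta\sum_is_i$ on $P$. Collect the terms with the same $a$.
Since $\pi_N$ is a probability distribution and its dense planes have offset at
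least $T$,
\[
  \sum_{a\in\A}e^{\beta(a-c_a')}\le e^{\beta\tilde F}
  \le\sum_{a\in\A}e^{\beta(a-c_a')}+e^{-\beta T}\qquad\text{on }P,
\]
for some $c_a'\in[0,\infty]$. Put $c_a\defeq\min\{c_a',T\}$. Because $0\in\A$ and
all $a\in\A$ are nonpositive on $P$, we have there
\[
  \hat f\defeq\max_{a\in\A}(a-c_a)=\max\Big\{-T,\ \max_{a\in\A}(a-c_a')\Big\}.
\]
By the last two displays and \eqref{eq:beta},
$0\le\max\{\tilde F,-T\}-\hat f\le\kappa$. Truncating $\tilde F$ at $-T$ does not
increase its distance from $\bar f$. So \eqref{eq:slack} and \eqref{eq:fine} give
\[
  \norm{\hat f-\bar f}_\Omega\le\kappa+\delta\sum_i\norm{s_i}_\Omega+e_N
  \le C/\sqrt k .
\]
Both $\hat f$ and $\bar f$ take values in $[-T,0]$ on $P$, so the complement of
$\Omega$ adds at most $T\sqrt{\mu(P\setminus\Omega)}\le1/\sqrt k$ to their
distance in $L_2(\mu)$. Together with $\norm{\bar f-f}\le1/\sqrt k$, this proves
$\norm{\hat f-f}\le C/\sqrt k$.
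\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For log-concave designs, sieved least squares learns convex functions on a
polyhedron from a number of observations that is polynomial in the number of
facets. A one-sided bound on the function and two moments of the response are
enough, and the resulting condition for consistency, $\ln m=o(\ln n)$, is sharp.

Two questions remain open. First, we have not determined the degree of the
polynomial. Our bounds place it between orders $1/\epsilon$ and $1/\epsilon^2$.
The thin-shell inequality is tight, so a better upper bound would need an
additional source of cancellation. Second, our guarantee is statistical. Least
squares over the sieve is a nonconvex problem, and we do not know whether
comparable accuracy can be reached in time polynomial in $m$ for every
log-concave design.

\appendix

\section{Auxiliary results}

The first two lemmas are standard.

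\begin{lemma}
\label{thm:farkas}
If an affine function $\ell$ is nonpositive on $P$, then
$\ell=-c-\sum_i\lambda_is_i$ with $c\ge0$ and $\lambda\ge0$, where the functions
$\{s_i:\lambda_i>0\}$ are linearly independent.
\end{lemma}

\begin{proof}
Since $P$ is nonempty, the representation exists by the affine form of Farkas'
lemma. Carath\'eodory's theorem for cones, applied to $\sum_i\lambda_is_i$, gives
the independence.
\end{proof}

\begin{lemma}
\label{thm:tails}
Let $\mu$ be log-concave on $P$, and let $g:P\to[0,\infty)$ be concave. Then
\begin{enumerate}
\item[(a)] $t\mapsto\mu\{g\ge t\}^{1/t}$ is nonincreasing on $(0,\infty)$;
\item[(b)] $\norm{g}_4\le C\norm{g}_1<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{(x,t):x\in P,\ g(x)\ge t\}$ is convex, and marginals of log-concave
functions are log-concave \citep{Prekopa1973}. So $t\mapsto\mu\{g\ge t\}$ is
log-concave. It equals one at $t=0$, which gives (a). The function $g$ lies below
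an affine function and is therefore integrable. For (b), we may assume
$\norm{g}_1=1$. Then $\mu\{g\ge2\}\le1/2$, so (a) gives
$\mu\{g\ge t\}\le2^{-t/2}$ for $t\ge2$, and we integrate this tail.
\end{proof}

The last lemma cuts random caps off a ball, in the manner of the random polytopes
of \citet{Nazarov2003}.

\begin{lemma}
\label{thm:block}
There is a universal constant $C_1>0$ with the following property. For every
$D\ge32$, there are an integer $b\in[e^{D/10},4^D]$, affine functions
$q_1,\dots,q_b$ on $\R^D$, and a vector $Z$, uniform on a convex subset of the
unit ball, such that $q_i(Z)\ge0$ and $\E\,e^{-q_i(Z)}\le2/b$ for all $i$, and
$\E\min_iq_i(Z)\le C_1$.
\end{lemma}

\begin{proof}
Let $W$ be uniform on the unit ball and put $\Phi(t)\defeq\Prob\{W_1>t\}$.
Comparing caps with inscribed and circumscribed balls gives
$4^{-D}\le\Phi(1/2)\le(3/4)^{D/2}$ and $\Phi(3/4)\ge8^{-D}$. Set
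$b\defeq\lfloor1/(2\Phi(1/2))\rfloor$. Then $1/4\le b\,\Phi(1/2)\le1/2$ and
$e^{D/10}\le b\le4^D$.

For unit vectors $a_1,\dots,a_b$, define $q_i(x)\defeq18D(1/2-a_i^\top x)$. Let
$Z$ be $W$ conditioned on the event that all $q_i(W)$ are nonnegative. By the
union bound, this event has probability at least $1/2$.

As $\Phi$ is log-concave, for $t\ge0$ we have
\[
  \ln\frac{\Phi(1/2-t)}{\Phi(1/2)}\le4t\ln\frac{\Phi(1/2)}{\Phi(3/4)}
  \le4tD\ln8\le9Dt .
\]
Thus $\Prob\{q_i(W)\le u\}\le e^{u/2}/(2b)$ for $u\ge0$, and
\[
  \E\,e^{-q_i(Z)}\le2\int_0^\infty e^{-u}\,\Prob\{q_i(W)\le u\}\,du\le2/b .
\]
This holds for every choice of the vectors $a_i$.

Now draw the $a_i$ independently and uniformly from the sphere. For a unit vector
$y$, the density of $a_i^\top y$ is proportional to $(1-t^2)^{(D-3)/2}$, and its
logarithmic derivative is at most $-(D-3)/4$ on $[1/4,1)$. Hence, for
$t\in[0,1/4]$,
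\[
  \Prob\{a_i^\top y>1/2-t\}\ge e^{(D-3)t/4}\,\Prob\{a_i^\top y>1/2\}
  \ge e^{(D-3)t/4}\,\Phi(1/2).
\]
So $V(y)\defeq\max\{0,\,1/2-\max_ia_i^\top y\}$ satisfies
$\Prob\{V(y)>t\}\le\exp(-e^{(D-3)t/4}/4)$ for these $t$. Since $V(y)\le3/2$, it
follows that $\E V(y)\le C/D$. Moreover,
\[
  \max\{0,\min_iq_i(W)\}\le18D\big(V(W/|W|)+1-|W|\big),
\]
and $\E[1-|W|]=1/(D+1)$. The left side therefore has expectation at most $C$ over
$W$ and the $a_i$. Fix vectors $a_i$ for which its expectation over $W$ is at most
$C$. Passing from $W$ to $Z$ costs at most a factor of two.
\end{proof}

\end{document}
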